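# Gain-independent and structural exponential ergodicity in multi-loop antithetic integral control of unimolecular reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable conditions, one antithetic integral controller keeps a stable unimolecular reaction network ergodic however its gains are tuned. We study any number of such controllers acting on the same network. When the principal minors of the static gain matrix are nonzero, we give necessary and sufficient conditions for exponential ergodicity and for exponential transience. They involve only that matrix and the offsets of the set-points from the basal outputs, so tuning can neither create nor destroy either property. Three loops can be transient for all gains although their set-points are attainable. We then let the rates, the set-points and the set of installed loops switch slowly among finitely many values. For interval matrices, a linear program is sufficient for boundedness in mean under such changes. For stable sign patterns, we give a necessary and sufficient graph condition that can be tested in polynomial time.

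## I. Introduction

The antithetic integral controller of Briat, Gupta and Khammash [1] steers the mean copy number of a species to a set-point, provided the closed-loop network is ergodic. Its most unusual feature is *innocuousness*. For a stable, output-controllable unimolecular network and a large enough set-point, ergodicity holds for all controller gains. Briat and Khammash [2], [3] extended the conditions to families of networks. They showed in particular that a sign pattern satisfies the stability and controllability conditions exactly when its diagonal is negative and its graph is acyclic with a path from input to output. For the deterministic model, Wafi, de Oliveira and Sontag [4] proved that all trajectories are bounded.

These results concern one loop. A circuit that regulates several species contains several loops, which interact through the network. Two-output antithetic architectures were proposed in [5], and classical decentralized integral control relates stability at *low* gain to the static gain matrix [6]. To our knowledge, no ergodicity criterion is available for interacting stochastic antithetic loops at arbitrary gains. We ask whether innocuousness survives, and on which topologies loops can be combined without knowledge of the rates.

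Theorem 3.3 answers the first question for stable unimolecular networks whose static gain matrix has nonzero principal minors. If the closed loop is exponentially ergodic for one choice of gains, then it is so for all gains, and for every network with the same static data. The same holds for exponential transience. Theorem 5.2 answers the second question for stable sign patterns, when the circuit must withstand sporadic changes of its rates, set-points and installed loops. The exact condition is that inputs and outputs can be joined by disjoint paths and that a second graph, whose nodes are the loops, is acyclic.

The proofs rest on the observation that only the sensing species can accumulate, and that they behave like a random walk reflected in an orthant along the columns of the static gain matrix. The analysis by boundary faces and Lipschitz Lyapunov functions goes back to Malyshev and Menshikov [7], and the use of fluid limits to [8], [9]. Fluid criteria of this kind are exact for reflected Brownian motion in dimension at most three [10], but not in general [11]. We obtain an exact criterion for any number of loops by working with exponential ergodicity and recursively discarding the faces on which the process cannot stay.

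**Outline.** Section II sets up the model and the basic estimates. Section III treats fixed rates, Section IV interval matrices and Section V sign patterns. Section VI contains two examples.

**Notations.** We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the $\ell^1$ norm, $e_i$ for the basis vectors and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise, and $G_{IJ}$ is a submatrix of $G$. The positive constants $c,C$ may change from line to line and never depend on the initial state.

## II. Preliminaries

### A. Reaction networks

The open-loop network has species $X_1,\dots,X_d$ and mass-action kinetics. It is *unimolecular*: each reaction has at most one reactant molecule. Its mean obeys $\dot x=Ax+b_0$, where the characteristic matrix $A$ is Metzler and $b_0\ge0$. The graph of $A$ has an edge $j\to i$ when $i\neq j$ and $A_{ij}>0$.

Throughout, $A$ is Hurwitz stable, so $-A^{-1}\ge0$. The progeny of an initial population $x$ has mean $e^{At}x$ and therefore dies out.

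### B. Antithetic integral control with several loops

Loop $i\in[m]$ actuates $X_{a_i}$ and controls $X_{\ell_i}$. It consists of a reference, a measurement, a comparison and an actuation reaction:

$$
\emptyset\xrightarrow{\mu_i}Z_i,\qquad \emptyset\xrightarrow{\theta_iX_{\ell_i}}\bar Z_i,\qquad Z_i+\bar Z_i\xrightarrow{\eta_i}\emptyset,\qquad \emptyset\xrightarrow{k_iZ_i}X_{a_i}.
$$

Its *set-point* is $r_i=\mu_i/\theta_i>0$ and its *gains* are $\theta_i,\eta_i,k_i>0$. The closed-loop chain is $\Xi=(X,Z,\bar Z)$, with transition function $P_t$. For a state $\xi=(x,z,\bar z)$ put

$$
n=|x|+|z|,\qquad q_i=\bar z_i/\theta_i .
$$

We call $q$ the *windup* and write $n(t),q(t)$ along trajectories.

Reactions other than comparisons are called *regular*, and $\mathcal N(t)$ counts their firings. Their total propensity is at most $C(1+n)$. Hence the chain is non-explosive and has finite moments at finite times.

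Define

$$
w_i^T=-e_{\ell_i}^TA^{-1},\qquad G_{ij}=w_i^Te_{a_j},\qquad h_i=r_i-w_i^Tb_0 .
$$

The $w_i$ are the output-controllability vectors of [1], [2]. The matrix $G\geq 0$ is the *static gain matrix*, and $G_{ij}>0$ exactly when there is a path, possibly of length zero, from $a_j$ to $\ell_i$. The set-points are *attainable* if $h=Gu^*$ for some $u^*>0$.

Let $Q_i=q_i-z_i/\theta_i+w_i^Tx$, and let $Y_j(t)$ count the actuations of loop $j$. Comparisons leave $Q$ unchanged, an actuation of loop $j$ adds $Ge_j$, and the remaining reactions give $Q$ the drift $-h$. Therefore

$$
Q(t)=Q(0)-ht+GY(t)+M(t),\tag{1}
$$

where $M$ is a martingale whose jumps are bounded and occur at regular reactions.

The closed loop is *exponentially ergodic* if there are a law $\pi$ and $c>0$ such that $\|P_t(\xi,\cdot)-\pi\|_{TV}=O(e^{-ct})$ for every $\xi$. It is *exponentially transient* if

$$
\lambda:=-\lim_{t\to\infty}t^{-1}\log P_t(0,0)>0 .
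$$

The limit exists by supermultiplicativity. For $J\subseteq[m]$, *subsystem $J$* is the network with only the loops in $J$ installed, and $\lambda_J$ is its value of $\lambda$.

### C. Basic estimates

In this subsection we assume $G_{ii}>0$ for all $i$. The first lemma shows that $X$ and $Z$ remain tight even when the closed loop is unstable.

**Lemma 2.1.** For all small $\beta>0$ and all $0\le s\le t$,

$$
\mathbb E e^{\beta n(t)}\le e^{C\beta(1+e^{-ct}n(0))},\qquad 
\mathbb E e^{\beta(\mathcal N(t)-\mathcal N(s))}\le e^{C\beta(1+n(0)+t-s)}.\tag{2}
$$

*Proof.* Let $\zeta^T=-\mathbf 1^TA^{-1}>0$ and $\kappa=\max_ik_i\zeta_{a_i}$. For constants $\delta\in(0,1]$ and $B,R>0$, define

$$
g_i=\frac{z_i-\bar z_i}{\theta_i}-\delta w_i^Tx,\qquad 
U=\zeta^Tx+B\sum_i\psi(g_i)+\delta\sum_i(z_i\wedge\bar z_i),
$$

where $\psi(0)=0$ and $\psi'(g)=\min(g^+/R,1)$. Since $z_i=z_i\wedge\bar z_i+(z_i-\bar z_i)^+$, we have $0\le U\le Cn$ and $n\le C(1+U)$.

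Let $\mathcal L_0$ be the regular part of the generator. Then

$$
\mathcal L_0g_i=r_i-(1-\delta)x_{\ell_i}-\delta w_i^Tb_0-\delta\sum_jG_{ij}k_jz_j\le r_i-\delta G_{ii}k_iz_i .
$$

As $\psi'$ is $1/R$-Lipschitz,

$$
\mathcal L_0U\le C-n+(\kappa+1)|z|-B\delta\sum_iG_{ii}k_iz_i1_{\{g_i\ge R\}}+\frac{C_1B}{R}n+\delta\sum_i\theta_ix_{\ell_i},
$$

with $C_1$ independent of $\delta,B,R$. We also have

$$
z_i\le z_i1_{\{g_i\ge R\}}+z_i\wedge\bar z_i+\theta_i(R+\delta w_i^Tx).
$$

Choose the constants in the following order:

- $\delta$ such that $\delta\sum_i\theta_i[(\kappa+1)w_i^Tx+x_{\ell_i}]\le|x|/4$;
- $B$ such that $B\delta G_{ii}k_i\ge\kappa+1$ for all $i$;
- $R\ge4C_1B$.

This gives $\mathcal L_0U\le C-n/2+(\kappa+1)\sum_i(z_i\wedge\bar z_i)$.

A comparison in loop $i$ lowers $U$ by $\delta$ and has propensity at least $\eta_i(z_i\wedge\bar z_i)^2$. This quadratic term absorbs the last sum. Regular jumps of $U$ are bounded, and $e^y-1\le y+y^2$ for $|y|\le1$. So, for all small $\beta>0$ and $\sigma\geq0$, the generator $\mathcal L$ of $(\Xi,\mathcal N)$ satisfies

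$$
\mathcal Le^{\beta(U+\sigma\mathcal N)}\le\beta(C-cU)e^{\beta(U+\sigma\mathcal N)}.
$$

Take $\sigma=0$ and $\beta_s=\beta e^{-c(t-s)}$. Then $\exp(\beta_sU(s)-C\int_0^s\beta_u\,du)$ is a supermartingale on $[0,t]$, which gives the first bound. For fixed $\sigma>0$, the process $\exp\beta(U(t)+\sigma\mathcal N(t)-Ct)$ is a supermartingale. Together with the Markov property at time $s$, this gives the second bound. ∎

We record three further estimates. Each comparison consumes a $Z_i$ molecule, so

$$
|q(t)-q(s)|\le C\big(n(s)+\mathcal N(t)-\mathcal N(s)\big).\tag{3}
$$

For the same reason $\eta_i\mathbb E\int_0^tZ_i\bar Z_i\,ds\le Z_i(0)+\mu_it$. Hence a wound-up loop hardly actuates:

$$
\mathbb E\int_0^t1_{\{q_i(s-)\ge\rho\}}\,dY_i(s)\le C(n(0)+t)/\rho\qquad(\rho>0).\tag{4}
$$

Finally, for every $\delta>0$ there is $c_\delta>0$ such that

$$
\mathbb E|M(t)|^2\le C(1+n(0)+t),\qquad 
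\mathbb P(|M(t)|>\delta t)\le Ce^{-c_\delta t}\ \text{ if }n(0)=0.\tag{5}
$$

The first bound holds because the quadratic variation is at most $C\mathcal N(t)$. For the second, the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ shows that $\exp(\pm\beta M_i-C\beta^2\mathcal N)$ is a supermartingale for small $\beta$. It remains to note that, by (2), $\mathcal N(t)\le Ct$ outside an exponentially small event.

No irreducibility assumption is needed. Let $\mathcal X$ be the set of vectors $x$ reachable from $0$ by open-loop reactions and actuations, and let $\mathcal S=\mathcal X\times\mathbb Z_{\ge0}^{2m}$. This set is closed under the dynamics.

**Lemma 2.2.** Every state of $\mathcal S$ is reachable from every state. If $\xi,\xi'\in\mathcal S$ and $n,n'\le R$, then some path from $\xi$ to $\xi'$ has at most $D$ steps and jump-chain probability at least $e^{-D}$, where

$$
D=C|q-q'|+C_R\log(2+|q|+|q'|)
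$$

and $C$ does not depend on $R$.

*Proof.* Open-loop reactions can steer any $x$ to $0$. The set $\mathcal X$ is closed under addition. Since $G_{ii}>0$, it contains a fixed vector $x^*$ with $x^*_{\ell_i}\ge1$ for all $i$. Proceed in three stages.

1. Fire each reference reaction once and steer $x$ to $x^*$. Remove each $Z_i$ molecule by a measurement followed by a comparison. The state is now $(x^*,0,\bar z)$.
2. Move to $(x^*,0,\bar z'+\mathbf 1)$ by unit steps. A step up is a measurement. A step down is a reference followed by a comparison.
3. Fire each reference once, steer $x^*$ to $x'$, fire each comparison once, and produce $z'$ by references.

Each jump in stage 2 has probability at least $c$. Stages 1 and 3 contain at most $C_R$ jumps, each of probability at least $c_R/(1+|q|+|q'|)$. ∎

The next lemma shows that wound-up loops can be ignored for a while.

**Lemma 2.3.** Let $J\subsetneq[m]$, $\rho,R>0$ and $0<t\le\rho/(2\max_ir_i)$. Start with $n\le R$ and $q_i\ge2\rho N$ for $i\notin J$. The closed loop can be coupled with subsystem $J$ so that there is an event $E_N$, independent of the subsystem, on which:

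- the common coordinates agree on $[0,Nt]$;
- for $i\notin J$, we have $Y_i(Nt)=Z_i(Nt)=0$ and $q_i\ge\rho N$ on $[0,Nt]$.

Moreover $\mathbb P(E_N)\ge1-Ct/\rho-o(1)$ as $N\to\infty$, uniformly in these initial states, with $C$ independent of $R,t,\rho$.

*Proof.* For $i\notin J$, give each $Z_i$ molecule a private actuation clock of rate $k_i$ and a private comparison clock of rate $\eta_i\theta_i\rho N$. While $q_i\ge\rho N$, an additional clock supplies the rest of its true comparison rate.

Let $E_N$ be the event that, for each $i\notin J$, at most $\theta_i\rho N$ such molecules are present initially or born by time $Nt$, and that each one's private comparison clock rings before its actuation clock and before time $Nt$. This event is independent of the noise driving the subsystem, and it implies the stated properties.

The number of births is Poisson with mean $\mu_iNt\le\theta_i\rho N/2$. The expected number of molecules whose actuation clock rings first is at most $(R+\mu_iNt)k_i/(\eta_i\theta_i\rho N)$. The expected number of private comparison clocks still pending at time $Nt$ tends to zero. ∎

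## III. Ergodicity for fixed rates

### A. Preliminaries

We now assume:

**(H)** $A$ is Hurwitz stable and all principal minors of $G$ are nonzero.

In particular $G_{ii}>0$. For $J\subseteq[m]$, let $u^J$ equal $G_{JJ}^{-1}h_J$ on $J$ and $0$ elsewhere, and let

$$
v^J=Gu^J-h .
$$

This vector vanishes on $J$. It is the velocity of the windup when the loops in $J$ hold their set-points and the others are silent.

**Definition 3.1.** The empty set is *sustainable*. Let $I\neq\emptyset$, and suppose its proper subsets have been classified. A *potential* for $I$ is a Lipschitz function $W:\mathbb R^I_{\ge0}\to\mathbb R$ such that

$$
\limsup_{t\downarrow0}\frac{W(q+tv_I^J)-W(q)}{t}\le-1
$$

at every $q\neq0$ whose zero set $J=\{i\in I:q_i=0\}$ is sustainable. The set $I$ is *sustainable* if it has no potential that is unbounded below.

The classification of $I$ depends only on $(G_{II},h_I)$. Potentials will be constructed from the following function.

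**Lemma 3.2.** Suppose the closed loop is exponentially ergodic or exponentially transient, and let $\tau$ be the hitting time of $0$. For some $\varepsilon>0$, the function $F(\xi)=\mathbb E_\xi[e^{\varepsilon\tau};\tau<\infty]$ is finite and positive on $\mathcal S$, and

$$
|\log F(\xi)-\log F(\xi')|\le C|q-q'|+C_R\log(2+|q|+|q'|)\qquad(n,n'\le R).\tag{6}
$$

In the transient case, $P_tF\le e^{-\varepsilon t}F$ on $\mathcal S$, and there is $\delta>0$ such that, for every $R$,

$$
\sup_{\xi:\ n\le R,\ |q|\le\delta t}\mathbb P_\xi(|q(t)|\le\delta t)\longrightarrow0\qquad(t\to\infty).\tag{7}
$$

*Proof.* The return times of an irreducible exponentially ergodic chain have a finite exponential moment [12]. This gives finiteness in the ergodic case. In the transient case take $\varepsilon<\lambda$. Then $F$ is a constant multiple of the finite function $\int_0^\infty e^{\varepsilon t}P_t(\xi,0)\,dt$, so $P_tF\le e^{-\varepsilon t}F$.

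If the jump chain moves from $\xi\neq0$ to $\xi'$ with probability $p$, then $F(\xi)\ge pF(\xi')$. At $\xi=0$, which has finitely many successors, the same holds up to a constant factor. Lemma 2.2 now gives (6).

For (7), first let $\xi\in\mathcal S$ with $n\le R$ and $|q|\le2\delta t$. By (6) and Markov's inequality, for every $R'$,

$$
\mathbb P_\xi(n(t)\le R',\ |q(t)|\le2\delta t)\le\exp(-\varepsilon t+4C\delta t+O(\log t)).
$$

Choose $\delta<\varepsilon/(4C)$. The restriction $n(t)\le R'$ can be dropped by (2).

For general $\xi$, apply this bound after a large fixed time $t_0$. With probability close to one, the progeny of the initial $X$ molecules has died out by then, so $\Xi(t_0)\in\mathcal S$. Also, $n(t_0)$ and $q(t_0)-q(0)$ are uniformly tight. ∎

### B. Main result

**Theorem 3.3.** Assume (H) and fix the set-points. The following are equivalent:

- (a) The closed loop is exponentially ergodic for some gains.
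- (b) It is exponentially ergodic for all gains.
- (c) The set $[m]$ has a nonnegative potential.

In that case all moments of $(X,Z)$ converge and $\mathbb E[X_{\ell_i}(t)]\to r_i$ for every $i$.

Likewise, exponential transience for some gains is equivalent to exponential transience for all gains, and holds exactly when $[m]$ is not sustainable. Both properties therefore depend only on $(G,h)$.

*Proof.* Fix arbitrary gains. It suffices to prove the two characterizations by potentials. The open-loop chain is tight by (2), so $\lambda_\emptyset=0$. By induction on $m$, we may assume that a proper subset $J$ is sustainable exactly when $\lambda_J=0$.

**Step 1: construction of a potential.** Suppose the closed loop is exponentially ergodic or exponentially transient. Set

$$
\xi^N(q)=\big(0,0,(\lfloor N\theta_iq_i\rfloor)_i\big),\qquad W_N(q)=\frac{\log F(\xi^N(q))}{\varepsilon N}.
$$

Since $W_N(0)=0$, estimate (6) shows that a subsequence converges locally uniformly to a Lipschitz function $W$.

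Let $q\neq0$ have a sustainable zero set $J$. Start from $\xi^N(q)$ and apply Lemma 2.3 with $\rho=\min_{i\notin J}q_i/3$ and $t$ small. Let $E_N'$ be the event that $E_N$ occurs and subsystem $J$ is at $0$ at time $Nt$. Independence and $\lambda_J=0$ give $\mathbb P(E_N')=e^{-o(N)}$.

On $E_N'$ we have $\tau>Nt$, $n(Nt)=0$, $q_J(Nt)=0$ and $Y_i(Nt)=0$ for $i\notin J$. Solving the rows $J$ of (1) for $Y_J$ yields

$$
q(Nt)=q(0)+Ntv^J+O(|M(Nt)|).
$$

By (5), for any $\delta>0$ we may also require $|M(Nt)|\le\delta N$ and keep probability $e^{-o(N)}$. Now use

$$
F(\xi^N(q))\ge e^{\varepsilon Nt}\,\mathbb E[F(\Xi(Nt));\tau>Nt].
$$

Letting $N\to\infty$ and then $\delta\to0$ gives $W(q)\ge t+W(q+tv^J)$. Thus $W$ is a potential.

In the ergodic case $F\ge1$, so $W\ge0$. In the transient case $\mathbb E_0F(\Xi(NT))\le e^{-\varepsilon NT}$ for every $T\geq 1$. By (2) and (3), with probability at least $1/2$ we have $n(NT)\le C$ and $|q(NT)|\le CNT$. Some such state therefore has $F\le2e^{-\varepsilon NT}$. By (6), $\min_{|q|\le CT}W(q)\le-T$, so $W$ is unbounded below.

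**Step 2: a potential decreases in mean.** Conversely, let $W$ be any potential. We claim that there are $L,\delta,N_1>0$ such that

$$
\mathbb E\,W(q(N))-W(q(0))\le-N/2\quad\text{if } N\ge N_1,\ \ n(0)\le\delta N,\ \ |q(0)|\ge LN.\tag{8}
$$

Consider any sequence $N\to\infty$ of times, with initial states satisfying $n(0)=o(N)$. Apply (2) and (3) on the intervals of an arbitrarily fine fixed grid. They show that the processes

$$
N^{-1}\big(q(Nt)-q(0),\,Y(Nt)\big),\qquad t\in[0,1],
$$

are tight, and that every limit $(\phi,y)$ is $L_0$-Lipschitz for a fixed constant $L_0$.

Take $L=L_0+1$. If (8) fails for all $\delta$ and $N_1$, it fails along such a sequence. Pass to a subsequence along which these processes converge and $q(0)/N\to\hat q(0)\in[0,\infty]^m$. Let $\hat q(t)=\hat q(0)+\phi(t)$, with zero set $J(t)$. The choice of $L$ ensures $J(t)\neq[m]$.

By (1), (2) and (5), $\phi(t)=Gy(t)-ht$. By (4), $y_i$ is locally constant where $\hat q_i>0$. At almost every $t$ we thus have $\dot\phi_i=0$ on $J(t)$ and $\dot y_i=0$ off $J(t)$. Assumption (H) then forces

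$$
\dot\phi(t)=v^{J(t)}.
$$

We next show that $J(t)$ is sustainable for almost every $t$. Let $J\subsetneq[m]$ be unsustainable. Then $\lambda_J>0$, and (7) holds for subsystem $J$ with some constant $\delta_J$. For $s\in(0,1)$, $\rho>0$ and small $t>0$, consider the event

$$
H_t=\Big\{\min_{i\notin J}\hat q_i(s)>2\rho,\ \ |\hat q_J(s)|<\delta_Jt,\ \ |\hat q_J(s+t)|<\delta_Jt\Big\}.
$$

The variables $n(Ns)$ are tight by (2). Apply the Markov property at time $Ns$, then Lemma 2.3 and (7). Since $H_t$ is defined by strict inequalities, the portmanteau theorem gives $\mathbb P(H_t)\le Ct/\rho$.

Suppose that $J(s)=J$, that $\min_{i\notin J}\hat q_i(s)>2\rho$, and that $\phi$ is differentiable at $s$. Then $\dot\phi_J(s)=0$, so $H_t$ holds for all small $t$. By Fatou's lemma, this situation has probability zero. Letting $\rho\downarrow0$ and integrating over $s$ shows that, almost surely, $J(s)$ is sustainable for almost every $s$.

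Let $c_i^N=\hat q_i(0)$ when this is finite, and $c_i^N=q_i(0)/N$ otherwise. For large $N$, the path $c^N+\phi(t)$ lies in the orthant and has zero set $J(t)$. The Lipschitz function $t\mapsto W(N(c^N+\phi(t)))$ therefore has derivative at most $-N$ almost everywhere. In a Skorokhod representation, this path differs from $q(Nt)/N$ by $o(1)$. Hence

$$
\limsup_N N^{-1}\big[W(q(N))-W(q(0))\big]\le-1\quad\text{almost surely}.
$$

These variables are uniformly integrable by (2) and (3). This contradicts the failure of (8).

**Step 3: geometric drift.** Let $V=W(q)+\Lambda n$ and $\Delta=V(t)-V(0)$. By (2), (3) and Cauchy–Schwarz, for $\alpha>0$ small in terms of $\Lambda$,

$$
\alpha^{-1}\log\mathbb Ee^{\alpha\Delta}\le C_2(1+n(0)+t)+C_2\Lambda(1+e^{-ct}n(0))-\Lambda n(0).\tag{9}
$$

Here $C_2$ is independent of $\Lambda$ and is at least the constant in (2). Take any $\Lambda\ge2C_2+2(C_2+1)/\delta$. Then take any $T\ge N_1$ with $C_2e^{-cT}\le1/2$ and $C_2(1+\Lambda)\le T/4$. Let $t\in[T,2T]$.

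- If $n(0)\ge\delta t$, the right side of (9) is at most $-3t/4$.
- If $n(0)\le\delta t$ and $|q(0)|\ge Lt$, then (8) and (2) give $\mathbb E\Delta\le-t/4$. An exponential moment of $|\Delta|$ is bounded uniformly over these states and times. So $\mathbb Ee^{\alpha\Delta}\le1-\alpha T/8$ for all small $\alpha$.

The remaining states lie in a finite set $\mathcal K$, which we take to contain $0$. Thus, for some $\gamma<1$, the function $\Phi=e^{\alpha V}$ satisfies

$$
P_t\Phi\le\gamma\Phi\ \text{ off }\mathcal K\quad(T\le t\le2T),\qquad P_t\Phi\le C\Phi\quad(0\le t\le2T).\tag{10}
$$

**Step 4: ergodicity or transience.** Suppose $W\ge0$, so that $\Phi\ge1$. Since $P_T(\xi,0)>0$ for all $\xi$, the chain $P_T$ is aperiodic and finite sets are small. The geometric ergodic theorem [13, Theorem 16.0.1] gives a unique invariant law $\pi$ with

$$
|P_tf(\xi)-\pi(f)|\le C\Phi(\xi)e^{-ct}\qquad(|f|\le\Phi)
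$$

at multiples of $T$. By uniqueness $\pi$ is invariant for every $P_t$, and the second bound in (10) extends the estimate to all $t$.

As $\Phi\ge e^{\alpha\Lambda n}$, the moments of $(X,Z)$ converge. By the ergodic theorem, $(\bar Z_i(t)-Z_i(t))/t$ tends to $\theta_i\pi(x_{\ell_i})-\mu_i$. Tightness forces this limit to vanish, which proves tracking.

Suppose instead that $W$ is unbounded below, so that $\inf_{\mathcal S}\Phi=0$. If $\sigma$ is the hitting time of $\mathcal K$ for the chain $P_T$, then (10) gives

$$
\mathbb E_\xi[\gamma^{-\sigma};\sigma<\infty]\le\Phi(\xi)/\min_{\mathcal K}\Phi .
$$

The right side is less than one somewhere on $\mathcal S$, so the chain is transient.

Let $H(s)$ be the finite matrix of generating functions of first returns to $\mathcal K\cap\mathcal S$. It is finite and continuous for $1\le s\le1/\gamma$. Its spectral radius is less than one at $s=1$ by transience, and hence also at some $s>1$. For that $s$,

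$$
\sum_js^jP_{jT}(0,0)=\sum_j[H(s)^j]_{00}<\infty .
$$

Therefore $\lambda>0$. ∎

Linear potentials give explicit tests. Their use is modeled on [14], and the weights in part (b) are those of the Volterra Lyapunov function [15].

**Corollary 3.4.** Assume (H). Each of the following implies exponential ergodicity and tracking for all gains.

- (a) Some $p\ge0$ satisfies $p^Tv^J<0$ for every $J\neq[m]$ with $u^J\ge0$.
- (b) The set-points are attainable, and $DG+G^TD$ is positive definite for some positive diagonal matrix $D$.
- (c) The set-points are attainable, $a_i=\ell_i$ for all $i$, and these species are distinct.

For $m=2$, exponential ergodicity holds if and only if the set-points are attainable and $\det G>0$.

*Proof.* We first show by induction that a sustainable set $J$ has $u^J\ge0$. Suppose $u_j^J<0$, and let $W(q)=(G_{JJ}^{-1}q)_j/u_j^J$. For sustainable $J'\subsetneq J$, its derivative along $v^{J'}$ is $(u_j^{J'}-u_j^J)/u_j^J\le-1$. So $W$ is a potential for $J$. It is unbounded below along the ray through $G_{JJ}e_j\ge0$, and $J$ is not sustainable.

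Under (a), a multiple of $p^Tq$ is therefore a nonnegative potential.

Under (b), take $p=Du^*$. Since $u_i^Jv_i^J=0$ for all $i$,

$$
p^Tv^J=-(u^J-u^*)^TDG(u^J-u^*)<0\qquad(J\ne[m]).
$$

Under (c), $G$ is a principal submatrix of $-A^{-1}$. A Hurwitz stable Metzler matrix has a diagonal Lyapunov matrix [16], and this property passes to inverses and principal submatrices. So (b) applies.

Let $m=2$. Under exponential ergodicity, the stationary mean equations give $h=Gu^*$ with $u_i^*=k_i\pi(z_i)>0$, so the set-points are attainable. Given attainability, $v^\emptyset=-h<0$, both singletons are sustainable, and

$$
v^{\{1\}}=-\frac{u_2^*\det G}{G_{11}}e_2,\qquad v^{\{2\}}=-\frac{u_1^*\det G}{G_{22}}e_1 .
$$

If $\det G>0$, part (a) applies with $p=\mathbf 1$. If $\det G<0$, every potential is unbounded below along an axis. ∎

## IV. Robust ergodicity under sporadic changes

### A. Preliminaries

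Accommodating sporadic changes of the rates is one of the control objectives in [2]. With several loops, ergodicity between the changes does not ensure boundedness, because a large windup takes a long time to clear.

Fix the input and output species and the gains. A *mode* consists of a unimolecular network on the $d$ species, a set $I\subseteq[m]$ of installed loops, and set-points that are attainable for subsystem $I$. A *schedule with dwell time $T$* is a deterministic sequence of modes, each held for at least $T$ time units. The controller molecules of a removed loop are discarded, and a newly installed loop starts with none.

**Definition 4.1.** A class of characteristic matrices *tolerates sporadic changes* if the following holds. For all gains and every finite set of modes with characteristic matrices in the class, there is $T$ such that

$$
\sup_t\mathbb E|\Xi(t)|<\infty
$$

for every initial state and every schedule of these modes with dwell time $T$.

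While loop $i$ is installed, the increment of $\mathbb E[\bar Z_i-Z_i]$ equals $\theta_i\int(\mathbb E X_{\ell_i}-r_i)\,dt$. Tolerance therefore includes a uniform bound on the integrated tracking error.

**Lemma 4.2.** Consider finitely many modes whose installed subsystems satisfy (H). Suppose that one vector $p>0$ satisfies $p_I^Tv_I^J<0$ in each mode, for all $J\subsetneq I$. Then every mode is exponentially ergodic and achieves tracking. Moreover, there are $T,\alpha'>0$ such that $\sup_t\mathbb Ee^{\alpha'|\Xi(t)|}<\infty$ for every schedule with dwell time $T$.

*Proof.* After scaling, $p^Tq$ is a potential in every mode. In Step 3 above, $\Lambda$ and then $T$ can be taken arbitrarily large, and then $\alpha$ arbitrarily small. Hence (10) holds in all modes with the same $\Phi$ and $T$. In particular, $P_t\Phi\le\gamma\Phi+C$ for $t\in[T,2T]$.

Switching does not increase $\Phi$. Cut each holding interval into pieces with lengths in $[T,2T]$ and iterate. The second bound in (10) covers the intermediate times. ∎

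### B. Main result

**Theorem 4.3.** Let $A^-\le A^+$ be Metzler, with $A^+$ Hurwitz stable, and let $G^\pm$ be their static gain matrices. Suppose the linear program

$$
p>0,\qquad p_jG^-_{jj}>\sum_{i\neq j}p_iG^+_{ij}\quad(j\in[m])
$$

is feasible. Then the class $\{A:A^-\le A\le A^+\}$ tolerates sporadic changes. Each of its modes is exponentially ergodic and achieves tracking for all gains.

*Proof.* Every matrix in the interval is Hurwitz stable [2]. Monotonicity of $-A^{-1}$ gives $G^-\le G\le G^+$, and strict diagonal dominance gives (H).

In a given mode, let $f=u^J-u^*$ on $I$. Then $v_I^J=G_{II}f$, $v_J^J=0$, and $f<0$ on $I\setminus J$. With sums over $I$,

$$
-p_I^Tv_I^J=\sum_ip_i\operatorname{sgn}(f_i)v_i^J\ge\sum_j|f_j|\Big(p_jG_{jj}-\sum_{i\neq j}p_iG_{ij}\Big)>0 .
$$

Lemma 4.2 applies. ∎

## V. Structural ergodicity under sporadic changes

Let $S_A$ be a Metzler sign pattern, and let $\mathcal Q(S_A)$ be the set of matrices with that pattern. All of them are Hurwitz stable exactly when the diagonal is negative and the graph is acyclic [2]. We call such a pattern *stable*. Every $A\in\mathcal Q(S_A)$ is realized by degradations $X_j\to\emptyset$ and catalytic reactions $X_j\to X_j+X_i$.

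For a stable pattern, $G_{ij}$ is the total weight of the paths from $a_j$ to $\ell_i$. The weight of a path is the product of its edge entries divided by the product of $|A_{ss}|$ over its vertices $s$.

A *linkage* is a family of pairwise vertex-disjoint paths that matches a list of inputs to a list of outputs. The Lindström–Gessel–Viennot formula [17] states that each minor of $G$ is the sum of the weights of the corresponding linkages, each multiplied by the sign of its matching.

**Definition 5.1.** The *windup graph* has node set $[m]$. It has an edge $j\Rightarrow i$, with $i=j$ allowed, if for some $\nu\notin\{i,j\}$ the graph of $S_A$ contains vertex-disjoint paths from $a_j$ to $\ell_\nu$ and from $a_\nu$ to $\ell_i$.

Such an edge describes how windup spreads. A wound-up loop $j$ is silent, so output $\nu$ drops. Loop $\nu$ compensates, which overproduces output $i$ and winds up loop $i$.

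**Theorem 5.2.** For a stable sign pattern $S_A$, the following are equivalent:

- (a) The class $\mathcal Q(S_A)$ tolerates sporadic changes.
- (b) There is a linkage from $a_1,\dots,a_m$ to $\ell_1,\dots,\ell_m$, in some order, and the windup graph has no directed cycle or self-loop.

Condition (b) can be tested in time polynomial in $d$ and $m$. When it holds, every mode is exponentially ergodic and achieves tracking for all gains.

Suppose instead that the linkage exists and each $a_i$ has a path to $\ell_i$, but the windup graph has a cycle or self-loop. Then, for any prescribed gains and set-points, there are finitely many modes with these set-points for which no dwell time suffices. For every $T$, some schedule with dwell time $T$ makes $|\bar Z(t)|\to\infty$ with positive probability.

*Proof.* **(b) implies (a).** Consider a linkage from $(a_j)_{j\in I}$ to $(\ell_j)_{j\in I}$ with permutation $\sigma$. If $\sigma(j)\neq j$, then $j\Rightarrow\sigma^2(j)$, and iterating produces a cycle. So all such linkages have the identity matching. The full linkage therefore restricts to every $I$, and all principal minors of $G$ are positive.

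Number the loops so that $j\Rightarrow i$ implies $j<i$. Fix a mode with installed set $I$, take $J\subsetneq I$, and put $K=I\setminus J$. Then

$$
v_K^J=-Su_K^*,\qquad S=G_{KK}-G_{KJ}G_{JJ}^{-1}G_{JK}.
$$

The number $S_{ij}\det G_{JJ}$ is the minor with rows $(J,i)$ and columns $(J,j)$. In particular $S_{ii}>0$.

For $i\neq j$, a linkage contributing to this minor contains paths

$$
a_j\to\ell_{\nu_1},\quad a_{\nu_1}\to\ell_{\nu_2},\quad\dots,\quad a_{\nu_s}\to\ell_i
$$

with distinct $\nu_1,\dots,\nu_s\in J$ and $s\geq 0$. Its other paths link a subset of $J$ to itself, so they have the identity matching. Its sign is therefore $(-1)^s$. If $s$ is odd, pairing consecutive paths gives $j\Rightarrow\nu_2\Rightarrow\nu_4\Rightarrow\dots\Rightarrow i$, which for $s=1$ reads $j\Rightarrow i$. Hence $S_{ij}<0$ is possible only if $j<i$.

It follows that $v_i^J<0$ for $i=\min K$. For finitely many modes, the vector $p_i=\varepsilon^i$ with $\varepsilon$ small thus satisfies the hypothesis of Lemma 4.2. This proves (a), as well as ergodicity and tracking in each mode.

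**(a) implies that the paths exist.** Suppose some $G_{II}$ is singular. Choose $b_0>0$ and set-points with $h_I=G_{II}\mathbf 1$, and hold this mode forever. Take $\omega\neq0$ with $\omega^TG_{II}=0$.

By (1), $\omega^TQ$ is a martingale. It jumps by $-\omega_i/\theta_i$ at every reference reaction of loop $i$, so it does not converge. By Doob's convergence theorem it is unbounded in $L^1$, contradicting (a).

Thus $G_{ii}>0$ and $\det G\neq0$, which gives the individual paths and the linkage. To finish the proof of the equivalence, it now suffices to prove the last assertion of the theorem.

**A mode that amplifies windup.** Fix the gains and set-points, and take a shortest cycle of the windup graph. Let $j\Rightarrow i$ be one of its edges, with intermediate loop $\nu$, and put $I=\{i,j,\nu\}$.

Take $b_0=0$. Let $A$ have diagonal entries $-1$, entries $1$ on the two paths defining the edge, and entries $\varepsilon$ on all other edges. As $\varepsilon\to0$, the matrix $G$ stays bounded, with $G_{\nu j}\geq 1$ and $G_{i\nu}\ge1$. The vertices $a_\nu$ and $\ell_\nu$ lie on different paths of the pair, so $0<G_{\nu\nu}\le C\varepsilon$. With $\hat h=G_{II}\mathbf 1$, it follows that

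$$
\Gamma:=\frac{G_{i\nu}\hat h_\nu}{G_{\nu\nu}\hat h_i}\ge\frac c\varepsilon .
$$

Put $t_0=1/(8\max_sr_s)$ and fix $\varepsilon$ so that $(\Gamma-1)r_it_0\ge3$.

The outputs are distinct because the linkage exists. We may therefore replace $A$ by $DAD^{-1}$, where $D$ is positive diagonal and $D_{\ell_s\ell_s}=r_s/\hat h_s$ for $s\in I$. This preserves the sign pattern and makes the prescribed set-points attainable, with $u_s^*=D_{a_sa_s}$. For the new gain matrix,

$$
G_{i\nu}r_\nu/G_{\nu\nu}=\Gamma r_i .
$$

If $i\neq j$, the minimality of the cycle excludes self-loops. The linkage formula then gives

$$
G_{ii}G_{\nu\nu}\ge G_{i\nu}G_{\nu i}.\tag{11}
$$

**A divergent schedule.** A *round at scale $N$* uses this network for two phases, each of length $t_0N$. Only loop $j$ is installed in the first phase, and the loops in $I$ are installed in the second.

Suppose the round starts with $q_j\ge N$ and $n\le\sqrt N$. With probability $1-O(N^{-1/2})$, all of the following hold:

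- $q_j\ge N/2$ throughout, since the number of reference reactions of loop $j$ is Poisson with mean at most $\theta_jN/4$;
- $n\le\sqrt N$ at the end of each phase, by (2);
- the increments over the second phase satisfy $Y_j\le\sqrt N$ and $|M|\le N^{3/4}$, by (4) and (5).

On this event, $Q_\nu$ is $O(\sqrt N)$ at the start of the second phase and at least $-C\sqrt N$ at its end. By (1), $(GY)_\nu\ge r_\nu t_0N-o(N)$. Using $Y_j=o(N)$, and (11) when $i\neq j$, we obtain

$$
(GY)_i\ge\frac{G_{i\nu}}{G_{\nu\nu}}(GY)_\nu-o(N)\ge\Gamma r_it_0N-o(N).
$$

Row $i$ of (1) shows that, for large $N$, the round ends with

$$
q_i\ge(\Gamma-1)r_it_0N-o(N)\ge2N .
$$

This is the starting condition for the next edge of the cycle at scale $2N$.

Follow the cycle indefinitely at scales $N,2N,4N,\dots$. Only finitely many modes are used. For $N$ large, the dwell time exceeds $T$ and the failure probabilities sum to less than one. By Lemma 2.2, the first starting condition is reached with positive probability during a preliminary period with only loop $j$ installed. If no round fails, then $|\bar Z(t)|\to\infty$, and (a) does not hold.

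**Complexity.** The existence of a linkage is a maximum-flow problem. The windup graph is obtained from at most $m^3$ instances of the two-disjoint-paths problem, which is solvable in polynomial time on acyclic digraphs [18]. ∎

For $m=1$ the windup graph has no edges, and (b) reduces to the path condition of [2].

## VI. Examples

**Scenario 1: three genes with cyclic crosstalk.** Take three mRNAs and three proteins, with unit degradation rates and no basal production. Each mRNA produces its own protein at rate $1$, and the next protein in cyclic order at rate $\kappa\geq 0$. Loop $i$ actuates mRNA $i$ and controls protein $i$, with $r_i=1$. Then

$$
G=\begin{bmatrix}1&0&\kappa\\ \kappa&1&0\\0&\kappa&1\end{bmatrix},\qquad u^*=\frac{\mathbf 1}{1+\kappa}.
$$

For every $\kappa$, all principal minors are positive and the set-points are attainable.

If $\kappa<2$, then $G+G^T$ is positive definite. By Corollary 3.4, the closed loop is exponentially ergodic for all gains.

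If $\kappa>2$, no pair $J$ is sustainable, because $u^J$ has the entry $1-\kappa<0$. The remaining velocities are $-\mathbf 1$ and the cyclic shifts of $(0,\kappa-1,-1)$. On the corresponding faces, the function $4\min_iq_i-|q|$ has derivatives $-1$ and $2-\kappa$. A multiple of it is a potential that is unbounded below. The closed loop is therefore exponentially transient for all gains, however small. For $\kappa=3$, the underlying motion is the spiral of Bernard and El Kharroubi described in [10].

**Scenario 2: ergodic for all rates, yet unstable under slow changes.** Take four species with negative diagonal and edges

$$
2\to1,\quad2\to3,\quad2\to4,\quad1\to4,\quad3\to4 .
$$

Let the three loops have $(a_i,\ell_i)=(1,1),(2,4),(3,3)$.

The matrix $G$ is tridiagonal, with positive entries on its three diagonals. Every principal minor has a linkage, and only the identity matching occurs, so all principal minors are positive. Hence $DG$ is symmetric positive definite for a suitable positive diagonal $D$. By Corollary 3.4, every mode is exponentially ergodic for all gains.

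However, the disjoint paths $1\to4$ and $2\to3$ give $1\Rightarrow3$, and by symmetry $3\Rightarrow1$. By Theorem 5.2, switching among finitely many of these modes can cause divergence, however long the dwell time. Deleting the edge $2\to1$ leaves only $1\Rightarrow3$ in the windup graph and restores tolerance.

## VII. Conclusion

For stable unimolecular networks whose static gain matrix has nonzero principal minors, exponential ergodicity and exponential transience under any number of antithetic loops are decided by the static data alone. For stable sign patterns, tolerance of sporadic changes is equivalent to the existence of a linkage together with acyclicity of the windup graph.

Several limits remain. The criterion of Theorem 3.3 is exact but is not a finite algorithm in general, and it does not decide ordinary ergodicity when no potential exists. The interval test is only sufficient. As Scenario 2 shows, the graph condition is not necessary when the mode never changes. Bimolecular open-loop networks are not covered, since identity (1) uses the linearity of the mean dynamics.
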